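\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dn}{\partial_\nu^{\mathcal{A}}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}
\title[A single control and a random Robin coefficient]{Null controllability for stochastic parabolic equations with a random Robin coefficient: a sharp predictability threshold for a single control}
\author{Claude}
\date{Autonomous unpublished manuscript}

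\begin{abstract}
We study linear stochastic parabolic equations with a bounded adapted Robin coefficient $\beta$ and a single drift control supported away from the boundary. The drift coefficients are deterministic and the noise coefficient does not depend on space. We prove null controllability, in any time and dimension, if $\beta$ can be predicted a time $h$ ahead with conditional standard deviation at most $\varepsilon(h)$, where $\varepsilon$ is nondecreasing and $\int_0 dh/(h|\log\varepsilon(h)|)<\infty$. This threshold is sharp in two senses. First, it is necessary and sufficient when $\beta$ is a bounded Lipschitz analytic function, with positive derivative, of a Gaussian moving average with a regular spectral density. If it fails there, no adapted control brings a positive continuous initial state to zero with positive probability. Second, for a log-convex sequence $M_k\geq(k!)^{1+\delta}$, a single control suffices for all coefficients of Denjoy--Carleman class $(M_k)$ in time if and only if $\sum k^{-2}\log\log(3M_k)<\infty$. Thus Gevrey regularity in time of any order is enough, while $C^\infty$ regularity is not.
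\end{abstract}
\maketitle
\noindent\textit{Keywords:} Stochastic parabolic equations, Null controllability, Robin boundary conditions, Carleman estimates, Prediction, Denjoy--Carleman classes.

\section{Introduction and main results}

Fix $T>0$ and a real Brownian motion $W$ on a complete probability space $(\Omega,\F,\PP)$, with augmented natural filtration $\{\F_t\}_{t\in[0,T]}$. For a Banach space $\mathcal X$, we write $L^2_\F(0,T;\mathcal X)$ and $L^\infty_\F(0,T;\mathcal X)$ for the spaces of square integrable and of bounded progressively measurable $\mathcal X$-valued processes. Supremum norms are denoted by $|\cdot|_\infty$.

The space variable ranges over a bounded domain $G\subset\R^N$, $N\geq1$, whose boundary $\Gamma$ is of class $C^2$ and has outer normal $\nu$. The control region $G_0\Subset G$ is open and nonempty. We set
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0.$$
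The following assumptions are in force in the whole paper.
\begin{enumerate}[1)]
\item $\A\in C^1(\overline G;\R^{N\times N})$ is deterministic, symmetric and positive definite.
\item $a_1\in L^\infty(Q)$ and $B_1\in L^\infty(Q;\R^N)$ are deterministic, and $a_2\in L^\infty_\F(0,T;\R)$.
\item $\beta:\Omega\times\Sigma\to\R$ is bounded and progressively measurable.
\end{enumerate}
With $\dn y=\A\nabla y\cdot\nu$, we consider the equation
\begin{equation}\label{eq}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\one_{G_0}u)\,dt+(a_2y+\one_{G_0}v)\,dW(t)&\text{in }Q,\\
\dn y+\beta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
We call \eqref{eq} \emph{null controllable by a single control} if, for every $y_0\in L^2(G)$, some $u\in L^2_\F(0,T;L^2(G_0))$ gives $y(T)=0$ a.s.\ with $v\equiv0$. The control $v$ appears only to make the negative results stronger. These hold for all \emph{admissible} pairs $(u,v)$, meaning progressively measurable pairs with paths in $L^2(Q_0)^2$. No moment condition is imposed on them.

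Boulite, Elgrou and Maniar \cite{BEM} proved null controllability for every bounded adapted $\beta$ when $v$ acts on the whole of $G$, and they asked what happens without $v$ \cite[Remark 1.5]{BEM}. We address the part of this question that is specific to Robin conditions: which random coefficients $\beta$ can a single control handle?

The answer depends on how well $\beta$ can be predicted. A \emph{modulus} is a nondecreasing function $\varepsilon:(0,h_0]\to(0,1/2]$, for some $h_0>0$. It is a \emph{prediction modulus} of $\beta$ if, for every $s\in[0,T)$,
\begin{equation}\label{pred}
\operatorname{Var}\big(\beta(t,x)\,\big|\,\F_s\big)\leq\varepsilon(t-s)^2\quad\text{a.s., for a.e. }(t,x)\in\Sigma\text{ with }0<t-s\leq h_0.
\end{equation}
Our first result needs no regularity of $\beta$ in $x$.

\begin{thm}\label{thmA}
Suppose that $\beta$ has a prediction modulus such that
\begin{equation}\label{osg}
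\int_0^{h_0}\frac{dh}{h\,|\log\varepsilon(h)|}<\infty.
\end{equation}
Then \eqref{eq} is null controllable by a single control. Moreover, there is a constant $C$, depending only on $G$, $G_0$, $\A$, $h_0$ and the supremum norms of the coefficients, such that one can achieve $\E\int_{Q_0}u^2\,dxdt\leq e^{C/\tau}|y_0|^2_{L^2(G)}$ whenever
\begin{equation}\label{tau}
0<\tau\leq\frac1C\qquad\text{and}\qquad\tau+\int_0^\tau\frac{dh}{h\,|\log\varepsilon(h)|}\leq\frac TC.
\end{equation}
\end{thm}

Our second result shows that \eqref{osg} is also necessary for coefficients driven by a regular Gaussian process
$$X(t)=\int_0^t\kappa(t-s)\,dW(s).$$
Here $\kappa$ is real and $\kappa_1(t)=e^{-t}\kappa(t)$ belongs to $L^2(0,\infty)$. We denote the Laplace transform by a hat and call $S(\eta)=|\widehat\kappa_1(i\eta)|^2$ the spectral density. We assume:
\begin{enumerate}
\item[(K)] $\widehat\kappa_1$ is an outer function of the right half-plane, $S$ is nonincreasing on $(0,\infty)$, and for some $\delta\in(0,1)$ and $C>0$,
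$$C^{-1}e^{-|\eta|^{1-\delta}}\leq S(\eta)\leq C(1+|\eta|)^{-1-\delta}.$$
\end{enumerate}
Every even function $S$ with these properties comes from such a kernel, the canonical one of prediction theory \cite{DM}.

The randomness may be confined to a small part of the boundary. A nonempty compact set $\Gamma_0\subset\Gamma$ is a \emph{patch} if there is $C>0$ with the following property: for all $x_0\in\Gamma_0$ and $0<r\leq1/C$, some $x_1\in\Gamma$ satisfies $|x_1-x_0|\leq Cr$ and $\Gamma\cap B(x_1,r)\subset\Gamma_0$. Examples are $\Gamma$ itself, a closed coordinate ball in $\Gamma$, and an endpoint if $N=1$.

\begin{thm}\label{thmB}
Assume \textup{(K)}. Let $\Gamma_0$ be a patch, let $\beta_0\in L^\infty(\Sigma)$ be deterministic, and let $b:\R\to\R$ be bounded, Lipschitz and real analytic, with $b'>0$. Take
$$\beta(t,x)=\beta_0(t,x)+\one_{\Gamma_0}(x)\,b(X(t)).$$
Then \eqref{eq} is null controllable by a single control if and only if
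\begin{equation}\label{spec}
\int^\infty\frac{d\eta}{\eta\,|\log S(\eta)|}<\infty.
\end{equation}
If \eqref{spec} fails, then $\PP\big(y(T)=0\big)=0$ for every admissible pair $(u,v)$ and every $y_0\in C(\overline G)$ that is positive on $\Gamma_0$.
\end{thm}

Our third result identifies the regularity in time that guarantees controllability. Let $(M_k)_{k\geq0}$ be log-convex, with $M_0=1$ and $M_k\geq(k!)^{1+\delta}$ for some $\delta>0$. Let $\mathcal C_M$ be the class of coefficients $\beta$ that are smooth in $t\in[0,T]$ and satisfy $|\partial_t^k\beta|_\infty\leq C^{k+1}M_k$ for all $k$, with a deterministic $C$. Let $G_*$ be the union of the components of $G\setminus\overline{G_0}$ whose closure meets $\Gamma$.

\begin{thm}\label{thmC}
Equation \eqref{eq} is null controllable by a single control for every $\beta\in\mathcal C_M$ if and only if
\begin{equation}\label{loglog}
\sum_{k\geq1}\frac{\log\log(3M_k)}{k^2}<\infty.
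\end{equation}
If \eqref{loglog} fails, there is a nonnegative $\beta\in\mathcal C_M$ such that $\PP\big(y(T)=0\big)=0$ for every admissible pair $(u,v)$ and every $y_0\in L^2(G)$ that does not vanish a.e.\ in $G_*$.
\end{thm}

\begin{rmk}
Condition \eqref{spec} fails for Brownian motion, for the Ornstein--Uhlenbeck process, and for $\kappa(t)=t^{\alpha-1}$ with any $\alpha>1/2$. If $S(\eta)=\exp(-\log\eta\,(\log\log\eta)^p)$ for large $\eta$, with $p>0$, then $X$ has smooth paths, and a single control suffices exactly when $p>1$. Condition \eqref{loglog} holds for $M_k=(k!)^\sigma$ with any $\sigma>1$ and for $M_k=e^{k^2}$. It fails for $M_k=\exp(e^k-1)$. Neither threshold depends on $T$, $G$, $G_0$ or the interior coefficients.
\end{rmk}

\begin{rmk}
The negative statements allow $G_0$ to be any open set compactly contained in $G$. Hence the diffusion control of \cite[Theorem 1.1]{BEM} cannot in general be kept away from the boundary, even if $\A=I$ and all lower order interior coefficients vanish.
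\end{rmk}

The controllability theory of stochastic parabolic equations goes back to \cite{BRT}. Tang and Zhang \cite{TZ} treated general coefficients with two controls. Their result was carried over to Robin conditions in \cite{Yan,BEM}, building on the deterministic Carleman estimates of \cite{FI,FGGP}. With a single control, L\"u \cite{Lu} proved null controllability when the noise coefficient does not depend on $x$. On the torus, L\"u and Wang \cite{LW} allowed noise coefficients that are analytic in $x$; see also \cite{LiuWu,HP}. Huang and Liu \cite{HL} then found smooth, space-dependent noise coefficients, vanishing near the control region, for which no square integrable drift control gives $y(T)=0$ almost surely. In these single-control results the boundary condition is not random, and the issue is the dependence of the noise on $x$. Here the threshold concerns the dependence on $t$. To our knowledge, no criterion of this kind has been published for a random Robin coefficient.

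The proofs rest on two further results. The first concerns the adjoint equation
\begin{equation}\label{adj}
\begin{cases}
dz+\nabla\cdot(\A\nabla z)\,dt=\big[-a_1z-a_2Z+\nabla\cdot(zB_1)\big]\,dt+Z\,dW(t)&\text{in }Q,\\
\dn z-zB_1\cdot\nu+\beta z=0&\text{on }\Sigma,\\
z(T)=z_T\in L^2(\Omega,\F_T;L^2(G)).
\end{cases}
\end{equation}

\begin{thm}\label{thmD}
Let $\varepsilon$ be a prediction modulus of $\beta$. There are $C_0,\tau_0>0$, with the same dependence as the constant in Theorem \ref{thmA}, such that every solution of \eqref{adj} satisfies
\begin{equation}\label{step}
\E|z(s)|^2_{L^2(G)}\leq e^{C_0/\tau}\,\E\int_s^{s+\tau}\!\!\int_{G_0}z^2\,dxdt+\varepsilon(\tau)\,\E|z(s+\tau)|^2_{L^2(G)}
\end{equation}
whenever $0<\tau\leq\tau_0$ and $[s,s+\tau]\subset[0,T]$.
\end{thm}

The point of \eqref{step} is that its last term carries no factor $e^{C/\tau}$. This is because the prediction error lives on the boundary, where the Carleman weight is smallest.

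The second result is an almost sure obstruction to reaching zero. It applies to random fields that contain an independent bump in every short time interval.

\begin{df}\label{unp}
Let $\varepsilon$ be a modulus and $\Gamma_0$ a patch. A measurable random field $Y$ on $\Sigma$ with bounded paths is \emph{$\varepsilon$-unpredictable on $\Gamma_0$} if there is $c>0$ such that, for every interval $J=[s,s+h]\subset[0,T]$ with $0<h\leq c$,
$$Y(t,x)=Y_J(t,x)+\xi_J\,\phi_J(t)\one_{\Gamma_0}(x),$$
where:
\begin{enumerate}[1.]
\item the real random variable $\xi_J$ is independent of $\F_s\vee\sigma(Y_J)$, has a density bounded by $1$, and satisfies $\E\xi_J^2\leq1$;
\item $\phi_J$ is deterministic, $0\leq\phi_J\leq c^{-1}\one_J$, and $\phi_J\geq\varepsilon(h)$ on an interval of length $ch$.
\end{enumerate}
\end{df}

\begin{thm}\label{thmE}
Let $\beta=\beta_0+b(Y)$, where $\beta_0\in L^\infty(\Sigma)$ is deterministic and $b$ is real analytic on $\R$ with $b'>0$. Suppose that $Y$ is $\varepsilon$-unpredictable on a patch $\Gamma_0$, that $\varepsilon(h)\leq h$, and that the integral in \eqref{osg} diverges. Let either $t_0\in(0,T)$ and $y_0\in L^2(G)$, or $t_0=0$ and $y_0\in C(\overline G)$. Then, for every admissible pair $(u,v)$,
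$$\PP\big(y(t_0)>0\text{ on }\Gamma_0\ \text{ and }\ y(T)=0\big)=0.$$
\end{thm}

The following heuristic explains the threshold. A control needs a time of order $1/\ell$ to change the state near $\Gamma$ by $e^{-\ell}$. During this delay, the unpredicted part of $\beta$ regenerates a fraction $\varepsilon(1/\ell)$ of the state. So at best $\ell=-\log|y|$ obeys $\ell'\approx\ell\,|\log\varepsilon(1/\ell)|$, and \eqref{osg} is Osgood's condition for this equation to blow up.

Several tools come from earlier work. The Carleman estimate is taken from \cite{FGGP,BEM}. The time iteration is of Lebeau--Robbiano type \cite{LR}, in the telescoping form of \cite{Mil}. One of our barriers adapts a classical construction of Krylov and Safonov \cite{KS}. The proof of Theorem \ref{thmE} shares with \cite{HL} the use of products of positive operators along a partition whose total length is governed by a divergent integral. Here the operators are derivatives of the propagator with respect to the variables $\xi_J$. An elementary Boutroux--Cartan type bound for logarithmic derivatives then gives probability zero, without any integrability of the controls.

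\begin{rmk}
We do not claim that \eqref{osg} is necessary for every individual $\beta$. For example, a coefficient that is deterministic on $(0,T/2)$ is harmless whatever it does later. We also do not treat random drift coefficients or space-dependent noise; for the latter, see the counterexample in \cite{HL}.
\end{rmk}

Section \ref{s2} collects preliminary facts. Theorem \ref{thmD} and the observability inequality are proved in Section \ref{s3}, and Theorem \ref{thmE} in Section \ref{s4}. Section \ref{s5} deduces Theorems \ref{thmA}--\ref{thmC}. Two auxiliary propositions are proved in Appendices \ref{appA} and \ref{appB}. The letters $c$ and $C$ stand for positive constants that can change from line to line.

\section{Well-posedness and some preliminary results}\label{s2}

Solutions are understood in the weak sense; see \cite[Section 2]{BEM} for well-posedness with square integrable data. For an admissible pair, we stop the controls when $\int_0^t\int_{G_0}(u^2+v^2)$ reaches $n$ and let $n\to\infty$. This gives a unique adapted solution of \eqref{eq} with paths in $C([0,T];L^2(G))\cap L^2(0,T;H^1(G))$.

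Recall the trace inequality $|f|^2_{L^2(\Gamma)}\leq C|f|_{H^1(G)}|f|_{L^2(G)}$. Together with It\^o's formula and Gronwall's lemma, it shows that solutions of \eqref{adj} satisfy, for $\tau\leq1$,
$$\sup_{s\leq t\leq s+\tau}\E|z(t)|^2_{L^2(G)}+\E\int_s^{s+\tau}|z|^2_{H^1(G)}\,dt\leq C\,\E|z(s+\tau)|^2_{L^2(G)}.$$
Using the trace inequality once more, we obtain
\begin{equation}\label{trace}
\E\int_s^{s+\tau}\!\!\int_\Gamma z^2\,d\sigma dt\leq C\sqrt\tau\;\E|z(s+\tau)|^2_{L^2(G)}.
\end{equation}

We shall use the exponential martingale
$$\mathcal E_s(t)=\exp\Big(\int_s^ta_2\,dW-\frac12\int_s^ta_2^2\,dr\Big),\qquad t\geq s.$$
We also fix a nonnegative $\dd\in C^2(\overline G)$ that equals $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$, so that $\nabla\dd=-\nu$ on $\Gamma$.

For the negative results we remove the noise and normalize signs. Given a solution $y$ of \eqref{eq}, set
\begin{equation}\label{gauge}
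w=\mathcal E_0^{-1}e^{\gamma\dd-\gamma't}\,y .
\end{equation}
By It\^o's formula, $w$ is adapted and is almost surely a weak solution of
\begin{equation}\label{path}
w_t=Lw\ \text{ in }(0,T)\times(G\setminus\overline{G_0}),\qquad\dn w+(\beta+\gamma\A\nu\cdot\nu)w=0\ \text{ on }\Sigma.
\end{equation}
Here $Lw=\nabla\cdot(\A\nabla w)+B\cdot\nabla w+aw$, with $B$ and $a$ bounded and deterministic. We choose first $\gamma$ and then $\gamma'$ so large that, for some constant $\beta_*$,
$$0\leq\beta+\gamma\A\nu\cdot\nu\leq\beta_*\qquad\text{and}\qquad a\leq0.$$

\begin{lm}\label{reg}
Let $w\in C([0,T];L^2(G))\cap L^2(0,T;H^1(G))$ satisfy \eqref{path}.
\begin{enumerate}[1.]
\item The function $w$ is continuous on $(0,T]\times(\overline G\setminus\overline{G_0})$. If $w(0)$ is bounded, then $w$ is bounded on $[0,T]\times E$ for every compact $E\subset\overline G\setminus\overline{G_0}$.
\item If $w=0$ on $\Sigma$, then $w(0)=0$ in $G_*$.
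\end{enumerate}
\end{lm}
\begin{proof}
Part 1 is the De Giorgi--Nash--Moser theory for the conormal problem \cite[Chapter VI]{Lie}. For part 2, extend the coefficients to a neighborhood of $\overline G$, with $\A$ of class $C^1$, and extend $w$ by zero. The weak formulation has no boundary term, so the extension solves the equation across $\Gamma$. It is locally in $L^2_tH^2_x$ by interior regularity. By \cite{SS}, such a solution of a parabolic equation with $C^1$ leading and bounded lower order coefficients vanishes in a connected cylinder $(0,T)\times O$ if it vanishes in $(0,T)\times O'$ for a nonempty open $O'\subset O$. Hence $w=0$ in $(0,T)\times G_*$, and we let $t\to0$.
\end{proof}

Finally, we need pointwise bounds for the deterministic problem
\begin{equation}\label{det}
w_t=Lw\ \text{ in }(s,s+\tau)\times G,\qquad\dn w+\widetilde\beta w=g\ \text{ on }(s,s+\tau)\times\Gamma,
\end{equation}
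where $\widetilde\beta$ is measurable and $0\leq\widetilde\beta\leq\beta_*$. This problem obeys the comparison principle, as one sees by testing with a positive part. The next result is proved in Appendix \ref{appA}.

\begin{prop}\label{bar}
There are $c,C,r_*,\tau_*>0$, independent of $s$ and $\widetilde\beta$, such that the following statements hold for solutions of \eqref{det} when $0<h\leq\tau\leq\tau_*$ and $x_1\in\Gamma$.
\begin{enumerate}[1.]
\item If $g=0$, then $|w|\leq|w(s)|_\infty$. If also $w(s)=1$, then $w\geq c$.
\item If $w(s)=0$, and $g=0$ for $t>s+h$, then $|w|\leq C\sqrt h\,|g|_\infty$.
\item Let $r\leq r_*$. Suppose only that $w$ solves \eqref{det} with $g=0$ for $x\in B(x_1,r)$, and that $|w|\leq R$ and $w(s)=0$ there. Then $|w|\leq2Re^{-cr^2/\tau}$ for $x\in G\cap B(x_1,cr)$.
\item If $w(s)\geq0$, $g\geq0$, and $g\geq1$ on $(s,s+h)\times\big(\Gamma\cap B(x_1,C\sqrt h)\big)$, then $w(s+\tau)\geq h^C$ in $G\cap B(x_1,c\sqrt\tau)$.
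\end{enumerate}
\end{prop}

\section{Observability inequality for the adjoint equation}\label{s3}

Let $\psi\in C^2(\overline G)$ be positive in $G$, zero on $\Gamma$, and free of critical points outside a compact subset of $G_0$ \cite{FI}. On $(0,\tau)\times G$, put
$$\varphi=\frac{e^{\mu\psi}}{t(\tau-t)},\qquad\theta=\exp\Big(\lambda\,\frac{e^{\mu\psi}-e^{2\mu|\psi|_\infty}}{t(\tau-t)}\Big).$$
The following estimate is \cite[Theorem 1.3]{BEM} for deterministic data. For $\A=I$ it is \cite[Theorem 1]{FGGP}.

\begin{lm}\label{carl}
There are $\mu\geq1$ and $C>0$, depending only on $G$, $G_0$ and $\A$, with the following property. Let $q$ be a weak solution on $(0,\tau)$ of
$$q_t+\nabla\cdot(\A\nabla q)=F_1+\nabla\cdot F\ \text{ in }G,\qquad\dn q-F\cdot\nu=F_2\ \text{ on }\Gamma,$$
with square integrable data. Then, for $\lambda\geq C(\tau+\tau^2)$,
\begin{align*}
&\int_0^\tau\Big[\lambda^3\int_G\theta^2\varphi^3q^2\,dx+\lambda^2\int_\Gamma\theta^2\varphi^2q^2\,d\sigma\Big]dt\\
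&\quad\leq C\int_0^\tau\Big[\lambda^3\int_{G_0}\theta^2\varphi^3q^2\,dx+\int_G\theta^2\big(F_1^2+\lambda^2\varphi^2|F|^2\big)\,dx+\lambda\int_\Gamma\theta^2\varphi F_2^2\,d\sigma\Big]dt.
\end{align*}
\end{lm}

We first deduce an estimate in which a boundary source is not amplified.

\begin{prop}\label{lossless}
Let $|\overline\beta|\leq|\beta|_\infty$, let $g$ be square integrable, and let $q$ be a weak solution on $(s,s+\tau)$ of
\begin{equation}\label{qeq}
q_t+\nabla\cdot(\A\nabla q)=-a_1q+\nabla\cdot(qB_1)\ \text{ in }G,\qquad\dn q-qB_1\cdot\nu+\overline\beta q=g\ \text{ on }\Gamma.
\end{equation}
Then, for $\tau\leq c$ and with constants independent of $s$ and $\overline\beta$,
$$|q(s)|^2_{L^2(G)}\leq e^{C/\tau}\int_s^{s+\tau}\!\!\int_{G_0}q^2\,dxdt+C\int_s^{s+\tau}\!\!\int_\Gamma g^2\,d\sigma dt.$$
\end{prop}
\begin{proof}
Translate time so that $s=0$. Apply Lemma \ref{carl} with $F_1=-a_1q$, $F=qB_1$, $F_2=g-\overline\beta q$ and $\lambda=C_1\tau$, where $C_1$ is a large fixed constant. Set
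$$\Lambda(t)=\frac\lambda{t(\tau-t)}\geq\Lambda_0=\frac{4C_1}\tau,\qquad m=e^{2\mu|\psi|_\infty}-1.$$
We have $\lambda\varphi\geq\Lambda$ and $\theta\geq e^{-m\Lambda}$, with equality in both on $\Gamma$. Also $\lambda^3\theta^2\varphi^3\leq C$. For small $\tau$ the number $\Lambda_0$ is large, so the terms containing $a_1$, $B_1$ and $\overline\beta$ are absorbed on the left. Since $r\mapsto re^{-2mr}$ decreases for $r\geq\Lambda_0$, we get
$$\int_0^\tau\Lambda^3e^{-2m\Lambda}|q(t)|^2_{L^2(G)}\,dt\leq C\int_0^\tau\!\!\int_{G_0}q^2\,dxdt+C\Lambda_0e^{-2m\Lambda_0}\int_0^\tau\!\!\int_\Gamma g^2\,d\sigma dt.$$
On the interval $|t-\tau/2|\leq\tau^{3/2}/4$ we have $\Lambda\leq\Lambda_0+2C_1$. Hence this interval contains a time $t_*$ such that
$$|q(t_*)|^2_{L^2(G)}\leq Ce^{2m\Lambda_0}\int_0^\tau\!\!\int_{G_0}q^2\,dxdt+C\Lambda_0^{-2}\tau^{-3/2}\int_0^\tau\!\!\int_\Gamma g^2\,d\sigma dt.$$
The factor $\Lambda_0^{-2}\tau^{-3/2}$ is bounded. We conclude with the energy estimate
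$$|q(0)|^2_{L^2(G)}\leq C|q(t_*)|^2_{L^2(G)}+C\int_0^\tau\!\!\int_\Gamma g^2\,d\sigma dt.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
For $t\in[s,s+\tau]$, define
$$q(t)=\E\big[\mathcal E_s(t)z(t)\,|\,\F_s\big],\qquad\overline\beta=\E[\beta\,|\,\F_s],\qquad g=-\E\big[(\beta-\overline\beta)\mathcal E_sz\,|\,\F_s\big].$$
In It\^o's formula for $\mathcal E_sz$, the covariation cancels the drift $-a_2\mathcal E_sZ$. The stochastic integral has integrand $\mathcal E_s(Z+a_2z)$, and it is a martingale because $\sup_t\mathcal E_s(t)\in L^2(\Omega)$. Take conditional expectations in the weak formulation, with test functions in a countable dense subset of $H^1(G)$. This shows that a version of $q$ almost surely solves \eqref{qeq}, with $q(s)=z(s)$.

We have $\E[\mathcal E_s^4\,|\,\F_s]\leq C$. So \eqref{pred} and the Cauchy--Schwarz inequality give
$$\E\big[(\beta-\overline\beta)^2\mathcal E_s^2\,|\,\F_s\big]\leq2|\beta|_\infty\,\E\big[|\beta-\overline\beta|\,\mathcal E_s^2\,|\,\F_s\big]\leq C\varepsilon(\tau).$$
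Consequently
$$q^2\leq C\,\E[z^2\,|\,\F_s],\qquad g^2\leq C\varepsilon(\tau)\,\E[z^2\,|\,\F_s].$$
Apply Proposition \ref{lossless} to each path, take expectations and use \eqref{trace}. This yields \eqref{step} with $C\sqrt\tau\,\varepsilon(\tau)$ in place of $\varepsilon(\tau)$. It remains to choose $\tau_0\leq h_0$ small.
\end{proof}

\begin{thm}\label{obs}
Under the assumptions of Theorem \ref{thmA}, and for $\tau$ as in \eqref{tau} with $C$ large, every solution of \eqref{adj} satisfies
$$|z(0)|^2_{L^2(G)}\leq e^{2C_0/\tau}\,\E\int_{Q_0}z^2\,dxdt.$$
\end{thm}
\begin{proof}
For $j\geq1$, let $\tau_j=2^{-j}\tau$, $\ell_j=C_0/\tau_j$ and $n_j=\lceil\ell_j/|\log\varepsilon(\tau_j)|\rceil$. Put $s_1=0$ and $s_{j+1}=s_j+n_j\tau_j$. Since $\varepsilon$ is nondecreasing,
$$\sum_{j\geq1}n_j\tau_j\leq\tau+\sum_{j\geq1}\frac{C_0}{|\log\varepsilon(\tau_j)|}\leq\tau+\frac{C_0}{\log2}\int_0^\tau\frac{dh}{h\,|\log\varepsilon(h)|}\leq T.$$
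Apply \eqref{step} on the $n_j$ consecutive intervals of length $\tau_j$ that form $[s_j,s_{j+1}]$. As $\varepsilon(\tau_j)^{n_j}\leq e^{-\ell_j}$ and $\ell_{j+1}=2\ell_j$, we obtain
$$e^{-\ell_j}\E|z(s_j)|^2_{L^2(G)}-e^{-\ell_{j+1}}\E|z(s_{j+1})|^2_{L^2(G)}\leq\E\int_{s_j}^{s_{j+1}}\!\!\int_{G_0}z^2\,dxdt.$$
Now sum over $j$, using that $\E|z(t)|^2_{L^2(G)}$ is bounded on $[0,T]$.
\end{proof}

\section{An almost sure obstruction for the forward equation}\label{s4}

This section proves Theorem \ref{thmE}. We work with the function $w$ of \eqref{gauge} and include the term $\gamma\A\nu\cdot\nu$ in $\beta_0$. Write
$$G^r=\{x\in G:\operatorname{dist}(x,\Gamma_0)<r\},$$
and fix $r_0\leq r_*$ with $2r_0<\operatorname{dist}(G_0,\Gamma)$. Fix also an integer $K\geq1$, on which constants may now depend. We call $\mathsf Y\in L^\infty(\Sigma)$ \emph{good} if $|\mathsf Y|\leq K$ and $0\leq\beta_0+b(\mathsf Y)\leq\beta_*$.

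The first step is deterministic. It describes the response of the equation to one bump.

\begin{prop}\label{one}
There are $c_1,\varrho>0$ and $C_2\geq1$ such that the following holds for all large $\ell$, with
$$H(\ell)=C_2\,|\log\varepsilon(\ell^{-4})|.$$
Let $c_1/(2\ell)\leq\tau\leq c_1/\ell$, $[s,s+\tau]\subset[0,T]$ and $J=[s,s+\ell^{-4}]$, and let $\mathsf Y$ be good. Let $U(\xi)$ be the propagator from time $s$ to time $s+\tau$ of $\partial_t-L$ in $G$, with Robin coefficient $\beta_0+b(\mathsf Y+\xi\phi_J\one_{\Gamma_0})$.
\begin{enumerate}[1.]
\item The map $U$ extends holomorphically to $|\xi|<\varrho$, with operator norm at most $2$ on $L^\infty(G)$.
\item The operator $D=-U'(0)$ preserves positivity, and
$$D1\geq4\ell^8e^{-H(\ell)}\ \text{ in }G^{1/\ell},\qquad D\one_{G\setminus G^{1/\ell}}\leq e^{-4\ell}\ \text{ in }G.$$
\item Suppose that $w_t=Lw$ and $|w|\leq K$ in $[s,s+\tau]\times G^{r_0}$, with the homogeneous Robin condition for $\beta_0+b(\mathsf Y)$ on the adjacent part of $\Gamma$. Then
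$$\big|w(s+\tau)-U(0)\big(\one_{G^{r_0}}w(s)\big)\big|\leq e^{-3\ell}\quad\text{in }G^{1/\ell}.$$
\end{enumerate}
\end{prop}
\begin{proof}
Set $h=\ell^{-4}$ and $\widetilde\beta=\beta_0+b(\mathsf Y)$. Let $w_f$ solve \eqref{det} with $g=0$ and initial value $f$. Let $\mathcal Rg$ solve \eqref{det} with initial value zero.

\emph{Part 1.} The function $b$ is holomorphic and bounded near $[-K,K]$. Hence
$$\Delta_\xi=b(\mathsf Y+\xi\phi_J\one_{\Gamma_0})-b(\mathsf Y)$$
is a bounded holomorphic $L^\infty$-valued function on a disc $|\xi|<\varrho$, with bounds independent of $\ell$, $s$ and $\mathsf Y$. It is supported in $J\times\Gamma_0$. By Proposition \ref{bar}(2), the operator $w\mapsto\mathcal R(\Delta_\xi w|_\Sigma)$ has norm at most $C\sqrt h\leq1/2$ for the supremum norm. Therefore
$$U(\xi)f=\sum_{n\geq0}\big[(-\mathcal R\Delta_\xi)^nw_f\big](s+\tau).$$
This proves part 1 and shows that
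\begin{equation}\label{D}
Df=\mathcal R\big(b'(\mathsf Y)\phi_J\one_{\Gamma_0}w_f\big)(s+\tau).
\end{equation}

\emph{Part 2.} Positivity follows from \eqref{D} and the comparison principle. Take $f=1$. By Proposition \ref{bar}(1), the boundary datum in \eqref{D} is at least $c\,\varepsilon(h)$ on $J'\times\Gamma_0$, where $J'\subset J$ is an interval of length $ch$. Let $x\in G^{1/\ell}$. Since $\Gamma_0$ is a patch and $\sqrt h=\ell^{-2}$, there is $x_1\in\Gamma$ with $|x-x_1|\leq2/\ell$ and $\Gamma\cap B(x_1,C\sqrt h)\subset\Gamma_0$. Note that $1/\ell=o(\sqrt\tau)$. Proposition \ref{bar}(4), applied from the left endpoint of $J'$, gives $D1\geq\varepsilon(h)\ell^{-C}$ near $x$. Since $\varepsilon(h)\leq\ell^{-4}$, this is the first bound when $C_2$ is large.

Now take $f=\one_{G\setminus G^{1/\ell}}$. Apply Proposition \ref{bar}(3) on the time interval $J$, with $r=1/\ell$, at each point of $\Gamma_0$. It gives $w_f\leq2e^{-c\ell^2}$ on $J\times\Gamma_0$. By \eqref{D} and Proposition \ref{bar}(2), $Df\leq Ce^{-c\ell^2}\leq e^{-4\ell}$.

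\emph{Part 3.} Let $f=\one_{G^{r_0}}w(s)$. Apply Proposition \ref{bar}(3) to $w-w_f$, with $r=r_0$, at each point of $\Gamma_0$. The resulting bound $4Ke^{-cr_0^2\ell/c_1}$ is at most $e^{-3\ell}$ for $c_1=cr_0^2/4$ and large $\ell$.
\end{proof}

The next lemma says that a bounded holomorphic function is seldom much smaller than its derivative.

\begin{lm}\label{logder}
Let $F$ be holomorphic in $|\xi-\xi_0|<\varrho$, with $\xi_0\in\R$ and $|F|\leq2K$. Let $\ell$ be an integer, large in terms of $K$ and $\varrho$. Then the set of real $\xi$ with $|\xi-\xi_0|\leq\varrho/4$ and
\begin{equation}\label{bad}
|F'(\xi)|\geq e^{-\ell},\qquad|F(\xi)|\leq\ell^{-8}|F'(\xi)|
\end{equation}
has Lebesgue measure at most $72\,\ell^{-6}$.
\end{lm}
\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $\xi_0$ of order $n=3\ell$. Cauchy's estimates give $|F-P|+|F'-P'|\leq e^{-3\ell}$ for $|\xi-\xi_0|\leq\varrho/4$. So \eqref{bad} implies $P'(\xi)\neq0$ and $|P(\xi)|\leq4\ell^{-8}|P'(\xi)|$. We have $P'/P=\sum_i(\xi-\zeta_i)^{-1}$, where $\zeta_i$ are the zeros of $P$, at most $n$ in number. Thus $\xi$ lies within $4n\ell^{-8}$ of a zero, and the measure is at most $8n^2\ell^{-8}$.
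\end{proof}

\begin{proof}[Proof of Theorem \ref{thmE}]
Let $E_K$ be the event on which
$$Y\text{ is good},\qquad|w|\leq K\text{ in }[t_0,T]\times G^{r_0},\qquad w(t_0)\geq1/K\text{ in }G^{1/K},\qquad w(T)=0.$$
By Lemma \ref{reg}(1), the event in the theorem lies in $\bigcup_KE_K$ up to a null set. We prove that $\PP(E_K)=0$.

\smallskip
\emph{Step 1. A deterministic partition.} Take a large integer $j_0$. Form a nondecreasing sequence $\ell_1,\ell_2,\dots$ by listing, for each $j\geq j_0$, the number $2^j$ exactly $n_j=\lfloor2^{j-1}/H(2^j)\rfloor$ times. Then $n_j\leq2^j$, and
\begin{equation}\label{mk}
m_k:=\exp\Big(-2^{j_0-1}-\sum_{i=1}^kH(\ell_i)\Big)\geq e^{-\ell_k}\qquad(k\geq1).
\end{equation}
In particular $H(\ell_k)\leq\ell_k$. The integral in \eqref{osg} diverges and $\varepsilon$ is monotone, so $\sum_j1/H(2^j)=\infty$. Hence
$$\sum_k\frac1{\ell_k}\geq\sum_{j\geq j_0}\Big(\frac1{2H(2^j)}-2^{-j}\Big)=\infty.$$
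Let $n$ be the first index with $\sum_{k\leq n}c_1/\ell_k\geq T-t_0$. For large $j_0$ this sum is at most $2(T-t_0)$. After rescaling the steps, we get a partition $t_0<t_1<\dots<t_n=T$ with
$$c_1/(2\ell_k)\leq t_k-t_{k-1}\leq c_1/\ell_k.$$
Put $J_k=[t_{k-1},t_{k-1}+\ell_k^{-4}]$, $\xi_k=\xi_{J_k}$ and $\mathcal G_k=\F_{t_{k-1}}\vee\sigma(Y_{J_k})$. We also set $\ell_0=\ell_1$ and $m_0=\exp(-2^{j_0-1})$.

\smallskip
\emph{Step 2. Averages concentrated near $\Gamma_0$.} Let $D_k$ be the random positive operator given by \eqref{D} on $[t_{k-1},t_k]$, with $\mathsf Y=Y$ and $J=J_k$. For $0\leq k\leq n$ and $f\in L^\infty(G)$, define
$$\pi_k(f)=\frac{\int_{G^{1/\ell_n}}D_n\cdots D_{k+1}f\,dx}{\int_{G^{1/\ell_n}}D_n\cdots D_{k+1}1\,dx},$$
with $\pi_k=0$ if the denominator vanishes. This is a positive functional of norm at most one. It depends only on the values of $Y$ after time $t_k$, where $Y=Y_{J_k}$. Hence $\pi_k$ is $\mathcal G_k$-measurable for $k\geq1$.

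We claim that, when $Y$ is good, all denominators are positive and
\begin{equation}\label{conc}
\pi_k\big(\one_{G\setminus G^{1/\ell_k}}\big)\leq e^{-3\ell_k}\quad(0\leq k\leq n),\qquad\pi_k(D_k1)\geq2\ell_k^8e^{-H(\ell_k)}\quad(1\leq k\leq n).
\end{equation}
For $k=n$, the denominator is positive and the first inequality is trivial. Suppose that these two facts hold for some $k\geq1$. Then $\pi_k(\one_{G^{1/\ell_k}})\geq1/2$, and Proposition \ref{one}(2) gives the second inequality. So the denominator of $\pi_{k-1}$ is positive, and
\begin{equation}\label{rec}
\pi_{k-1}(f)=\pi_k(D_kf)/\pi_k(D_k1).
\end{equation}
By Proposition \ref{one}(2) again, $\pi_{k-1}(\one_{G\setminus G^{1/\ell_k}})\leq e^{-4\ell_k+H(\ell_k)}\leq e^{-3\ell_k}$. Since $\ell_{k-1}\leq\ell_k$, the first inequality holds for $k-1$. This proves the claim.

\smallskip
\emph{Step 3. Exceptional events.} Let $f_k$ be the function $\one_{G^{r_0}}w(t_k)$ truncated at $\pm K$. It is $\F_{t_k}$-measurable, and the truncation has no effect on $E_K$. Let $V_k(\xi)$ be the propagator of $\partial_t-L$ from $t_{k-1}$ to $t_k$, with Robin coefficient $\beta_0+b(Y_{J_k}+\xi\phi_{J_k}\one_{\Gamma_0})$. Set
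$$F_k(\xi)=\pi_k\big(V_k(\xi)f_{k-1}\big).$$
The random function $F_k$ is $\mathcal G_k$-measurable, so it is independent of $\xi_k$. This is where we use that the controls are adapted.

Let $\mathcal B_k$ be the set of $\xi\in[-\ell_k^2,\ell_k^2]$ for which $Y_{J_k}+\xi\phi_{J_k}\one_{\Gamma_0}$ is good and \eqref{bad} holds with $F=F_k$ and $\ell=\ell_k$. This set is $\mathcal G_k$-measurable. It can be covered by $C\ell_k^2$ intervals of radius $\varrho/4$ centered at points of $\mathcal B_k$. By Proposition \ref{one}(1), Lemma \ref{logder} applies on each of them. Hence $|\mathcal B_k|\leq C\ell_k^{-4}$. Conditioning on $\mathcal G_k$ and using Definition \ref{unp}(1), we obtain
$$\PP\big(\xi_k\in\mathcal B_k\ \text{ or }\ |\xi_k|>\ell_k^2\big)\leq C\ell_k^{-4}.$$
The union $\mathcal N$ of these events over $1\leq k\leq n$ therefore satisfies
\begin{equation}\label{small}
\PP(\mathcal N)\leq C\sum_{j\geq j_0}n_j2^{-4j}\leq C2^{-3j_0}.
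\end{equation}

\smallskip
\emph{Step 4. A lower bound that propagates.} We show by induction that, on $E_K\setminus\mathcal N$,
\begin{equation}\label{ind}
|\pi_k(f_k)|\geq m_k\qquad(0\leq k\leq n).
\end{equation}
For large $j_0$, \eqref{conc} gives $\pi_0(f_0)\geq1/(2K)-Ke^{-3\ell_0}\geq m_0$. Assume \eqref{ind} for $k-1$. Since $V_k'(\xi_k)=-D_k$, we deduce from \eqref{rec}, \eqref{conc} and \eqref{mk} that
$$|F_k'(\xi_k)|=\pi_k(D_k1)\,|\pi_{k-1}(f_{k-1})|\geq2\ell_k^8m_k\geq e^{-\ell_k}.$$
We are outside $\mathcal N$ and $Y$ is good, so the second inequality in \eqref{bad} must fail. Thus $|F_k(\xi_k)|>2m_k$.

By Proposition \ref{one}(3), the function $f_k-V_k(\xi_k)f_{k-1}$ is bounded by $e^{-3\ell_k}$ in $G^{1/\ell_k}$. It is bounded by $2K$ everywhere. Hence \eqref{conc} and \eqref{mk} yield
$$|\pi_k(f_k)-F_k(\xi_k)|\leq(1+2K)e^{-3\ell_k}\leq m_k.$$
This proves \eqref{ind} for $k$.

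On $E_K$ we have $f_n=0$, which contradicts \eqref{ind} for $k=n$. So $E_K\subset\mathcal N$ up to a null set. The event $E_K$ does not depend on $j_0$, and \eqref{small} gives $\PP(E_K)=0$.
\end{proof}

\section{Null controllability results}\label{s5}

\begin{proof}[Proof of Theorem \ref{thmA}]
By \eqref{osg}, every sufficiently small $\tau$ satisfies \eqref{tau}. For $v=0$, It\^o's formula gives
$$\E(y(T),z_T)_{L^2(G)}=(y_0,z(0))_{L^2(G)}+\E\int_{Q_0}uz\,dxdt.$$
By Theorem \ref{obs}, the map $z|_{Q_0}\mapsto-(y_0,z(0))_{L^2(G)}$ is a well-defined linear functional on a subspace of $L^2_\F(0,T;L^2(G_0))$. Its norm is at most $e^{C_0/\tau}|y_0|_{L^2(G)}$. The Riesz theorem represents it by a control $u$ with the same bound. For this control, $\E(y(T),z_T)_{L^2(G)}=0$ for all $z_T$. Hence $y(T)=0$ a.s.
\end{proof}

In the next two proofs we use a simple observation. If $\varepsilon(h)\to0$ as $h\to0$, then convergence at $0$ of the integral in \eqref{osg} is unchanged when $\varepsilon(h)$ is replaced by $C\varepsilon(C'h^m)^p$, with $C,C',m,p>0$. If $\varepsilon$ is bounded near $0$ by a positive power of $h$, it is also unchanged when $\varepsilon(h)$ is multiplied by $h$.

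The facts that we need about $X$ are proved in Appendix \ref{appB}.

\begin{prop}\label{gauss}
Under \textup{(K)}, the process $X$ has a continuous version, and there are $p,m>0$ such that the following statements hold for small $h$.
\begin{enumerate}[1.]
\item $\int_0^h\kappa^2\,dt\leq C\,S(1/h)^p$.
\item For each $J=[s,s+h]\subset[0,T]$ there is a unit vector $g_J\in L^2(0,T)$, vanishing on $(0,s)$, such that $\phi_J=\kappa*g_J$ is nonnegative, vanishes on $[0,T]\setminus J$, and is at least $h\,S(h^{-m})^{1/2}$ on the middle half of $J$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thmB}]
We have
$$\operatorname{Var}\big(\beta(t,x)\,|\,\F_s\big)\leq|b'|_\infty^2\operatorname{Var}\big(X(t)\,|\,\F_s\big)=|b'|_\infty^2\int_0^{t-s}\kappa^2\,dr.$$
By Proposition \ref{gauss}(1), $C\,S(1/h)^{p/2}$ is a prediction modulus for small $h$. If \eqref{spec} holds, it satisfies \eqref{osg}, and Theorem \ref{thmA} applies.

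Suppose that \eqref{spec} fails. Put $Y(t,x)=X(t)\one_{\Gamma_0}(x)$, so that
$$\beta=\big(\beta_0-b(0)\one_{\Gamma\setminus\Gamma_0}\big)+b(Y).$$
The variable $\xi_J=\int_0^Tg_J\,dW$ is standard normal, and $\E[X(t)\xi_J]=\phi_J(t)$. So $\xi_J$ is uncorrelated with the process $X-\xi_J\phi_J$ and with $W|_{[0,s]}$. All of these are jointly Gaussian, so $\xi_J$ is independent of the pair. Moreover $\phi_J\leq|\kappa|_{L^2(0,T)}$. Therefore $Y$ is $\varepsilon$-unpredictable on $\Gamma_0$, with $\varepsilon(h)=h\,S(h^{-m})^{1/2}\leq h$ for small $h$. For this modulus the integral in \eqref{osg} diverges. Theorem \ref{thmE} with $t_0=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Let $\varepsilon_M(h)=\inf_{k\geq0}M_kh^k$. This function is positive and nondecreasing, and $\varepsilon_M(h)\leq\min(1,M_1h)$.

\smallskip
\emph{Step 1. Condition \eqref{loglog} is equivalent to \eqref{osg} for $\varepsilon_M$.} The numbers $d_k=\log(M_k/M_{k-1})$ are nonnegative, nondecreasing and unbounded. Let $n(r)=\#\{k\geq1:d_k\leq r\}$. Then
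$$\frac r2\,n\Big(\frac r2\Big)\leq|\log\varepsilon_M(e^{-r})|=\sum_{k\geq1}(r-d_k)_+\leq r\,n(r).$$
So \eqref{osg} is equivalent to $\int_{r_1}^\infty dr/(r\,n(r))<\infty$, where $r_1=d_1+1$. Since $1/n=\sum_{k>n}1/(k(k-1))$,
$$\int_{r_1}^\infty\frac{dr}{r\,n(r)}=\sum_{k\geq2}\frac{\log^+(d_k/r_1)}{k(k-1)}.$$
As $d_k\leq\log M_k\leq kd_k$, this series converges exactly when \eqref{loglog} holds.

\smallskip
\emph{Step 2. Sufficiency.} Let $\beta\in\mathcal C_M$. The filtration is right-continuous, so the time derivatives of $\beta$ at $s$ are $\F_s$-measurable. Comparing $\beta$ with its Taylor polynomials at $s$, we find
$$\operatorname{Var}\big(\beta(t,x)\,|\,\F_s\big)^{1/2}\leq\inf_kC^{k+1}M_k(t-s)^k=C\varepsilon_M\big(C(t-s)\big).$$
Under \eqref{loglog}, Step 1 and Theorem \ref{thmA} give null controllability.

\smallskip
\emph{Step 3. Construction of a coefficient when \eqref{loglog} fails.} Choose a Gevrey cutoff $\phi_0$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$, with $0\leq\phi_0\leq1$ and $|\phi_0^{(k)}|\leq C^{k+1}(k!)^{1+\delta/2}$. Choose $m\geq1$ so large that $(k!)^{1+\delta/2}\leq M_k^{1-1/m}$ for all $k$. Set $e(h)=h\,\varepsilon_M(h^m)$. Since $\varepsilon_M\leq\varepsilon_M^{1/m}$,
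\begin{equation}\label{eh}
e(h)\leq M_k^{1/m}h^{k+1}\qquad(k\geq0).
\end{equation}
Let $\Gamma^{(0)},\Gamma^{(1)},\dots$ be patches such that every nonempty relatively open subset of $\Gamma$ contains one of them. For $j\geq1$, let $i(j)$ be the exponent of $2$ in $j$.

For a dyadic interval $I\subset[0,T]$, let $r_I$ be its right endpoint and $\chi_I$ its normalized Haar function. Let $\vartheta_I$ be the standard normal distribution function evaluated at $\int\chi_I\,dW$. The variables $\vartheta_I$ are independent and uniform on $(0,1)$, and $\vartheta_I$ is $\F_{r_I}$-measurable. Define
$$\beta(t,x)=\sum_{j\geq1}e(2^{-j})\,\one_{\Gamma^{(i(j))}}(x)\sum_{|I|=2^{-j}}\vartheta_I\,\phi_0\big(2^j(t-r_I)\big).$$
This coefficient is nonnegative and adapted. For each $j$ and $t$, at most one term of the inner sum contributes. So \eqref{eh} gives
$$|\partial_t^k\beta|\leq\sum_{j\geq1}2^{-j}M_k^{1/m}\,C^{k+1}(k!)^{1+\delta/2}\leq C^{k+1}M_k,$$
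and $\beta\in\mathcal C_M$.

\smallskip
\emph{Step 4. Conclusion.} Fix $i$ and a short interval $J=[s,s+h]\subset[0,T]$. The integers $j$ with $i(j)=i$ form an arithmetic progression. So one of them satisfies $c_ih\leq2^{-j}\leq h/3$, where $c_i>0$ depends only on $i$. Then $J$ contains a dyadic interval $I$ of length $2^{-j}$ together with its right neighbor. Take
$$\xi_J=\vartheta_I,\qquad\phi_J(t)=e(2^{-j})\,\phi_0\big(2^j(t-r_I)\big).$$
The function $\chi_I$ is orthogonal to the other Haar functions and to $L^2(0,s)$, which gives the independence required in Definition \ref{unp}. Hence $\beta$ is $\varepsilon$-unpredictable on $\Gamma^{(i)}$, with $\varepsilon(h)=e(c_ih)\leq h$. By Step 1, the integral in \eqref{osg} diverges for this modulus.

Apply Theorem \ref{thmE} with $\beta_0=0$ and $b(r)=r$ to both $y$ and $-y$, for all $i$ and all rational $t_0\in(0,T)$. Almost surely on $\{y(T)=0\}$, none of the functions $y(t_0)$ has a strict sign on any $\Gamma^{(i)}$. By continuity, $y=0$ on $\Sigma$ on that event. If the event has positive probability, Lemma \ref{reg}(2) gives $y_0=0$ in $G_*$.
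\end{proof}

\appendix
\section{Proof of Proposition \ref{bar}}\label{appA}

We use two auxiliary functions. The first is $\rho=\exp(\gamma_1\dd-\gamma_2(t-s))$. If $\gamma_1$ and then $\gamma_2$ are large, it satisfies
\begin{equation}\label{rho}
(\partial_t-L)\rho\leq0\ \text{ in }G,\qquad\dn\rho+\widetilde\beta\rho\leq0\ \text{ on }\Gamma,\qquad c\leq\rho\leq C\ \text{ for }0\leq t-s\leq1.
\end{equation}
The second is
$$p_0(x)=\big(1-\gamma_3\dd(x)\big)\,\A(x_1)^{-1}(x-x_1)\cdot(x-x_1).$$
For $x\in\Gamma$ we have $|(x-x_1)\cdot\nu(x)|\leq C|x-x_1|^2$. Hence $\dn p_0\geq(c\gamma_3-C)|x-x_1|^2$ on $\Gamma$. Fix $\gamma_3$ large and then $r_*$ small. In $\overline G\cap B(x_1,r_*)$, uniformly in $x_1$, we then have
\begin{equation}\label{p0}
\begin{gathered}
c|x-x_1|^2\leq p_0\leq C|x-x_1|^2,\qquad|D^2p_0|\leq C,\\
\A\nabla p_0=2(x-x_1)+O(|x-x_1|^2),\qquad\dn p_0\geq0\ \text{ on }\Gamma.
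\end{gathered}
\end{equation}
To simplify notation, we take $s=0$ and $\tau_*\leq1/2$.

\smallskip
\emph{Part 1.} Positive constants are supersolutions because $a\leq0$ and $\widetilde\beta\geq0$. The lower bound follows by comparison with a multiple of $\rho$.

\smallskip
\emph{Part 2.} On $(0,h)$ and for large $C$, the function
$$C\sqrt h\,|g|_\infty\exp\big(-\dd/\sqrt h+Ct/h\big)$$
is a supersolution whose conormal derivative is at least $|g|_\infty$. It therefore dominates $\pm w$. For $t>h$, use part 1.

\smallskip
\emph{Part 3.} For $\lambda>0$, the function $\Psi(p)=\cosh(\lambda\sqrt p)$ is smooth on $[0,\infty)$, with $0\leq\Psi'\leq\lambda^2\Psi$ and $0\leq p\Psi''\leq\lambda^2\Psi$. By \eqref{p0}, $|\nabla p_0|^2\leq Cp_0$. Hence $L\Psi(p_0)\leq C\lambda^2\Psi(p_0)$ and $\dn\Psi(p_0)\geq0$. Choose $c'>0$ such that $\sqrt{p_0}\geq c'r$ for $r/2\leq|x-x_1|\leq r$. Then
$$\overline w=R\,e^{C\lambda^2t}\,\Psi(p_0)/\cosh(\lambda c'r)$$
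is a supersolution, and $\overline w\geq R$ near $\partial B(x_1,r)$. By comparison, $|w|\leq\overline w$. If $|x-x_1|\leq cr$ with $c$ small, then $\sqrt{p_0}\leq c'r/2$, and so
$$\overline w\leq2R\exp\big(C\lambda^2\tau-\lambda c'r/2\big).$$
Choose $\lambda=c'r/(4C\tau)$.

\smallskip
\emph{Part 4.} For a large constant $k$, define in $G\cap B(x_1,r_*)$
$$\bar t=t+h,\qquad\zeta(t)=\frac{(h-t)_+}{\sqrt h},\qquad p=p_0+2\zeta\dd+\zeta^2,\qquad P=1-\frac p{\bar t},\qquad\underline w=\rho\,\bar t^{-k}P_+^2.$$
On $\{P>0\}$ we have $|x-x_1|+\zeta\leq C\sqrt{\bar t}$. So for small $\tau_*$ we can extend $\underline w$ by zero to $G$. Also $\underline w(0)=0$, since $p\geq h$ at $t=0$. The derivative $\zeta'$ vanishes unless $\bar t\leq2h$. Hence on $\{P>0\}$,
$$|P_t|+|\nabla P|+|D^2P|\leq C/\bar t.$$
Next, $(x-x_1)\cdot\nabla\dd=\dd+O(|x-x_1|^2)$. So \eqref{p0} gives $\A\nabla p_0\cdot\nabla\dd\geq-C|x-x_1|^2$. For small $\tau_*$ it follows that
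$$\A\nabla p\cdot\nabla p\geq c|x-x_1|^2-C\zeta|x-x_1|^2+c\zeta^2\geq c\,p,$$
that is, $\A\nabla P\cdot\nabla P\geq c(1-P)/\bar t$. Using \eqref{rho}, we find on $\{P>0\}$
$$(\partial_t-L)\underline w\leq\rho\,\bar t^{-k-1}\big(-kP^2+CP-c\big).$$
This is nonpositive for large $k$. Since $\underline w$ is Lipschitz in $t$ and $C^{1,1}$ in $x$, it is a weak subsolution.

On $\Gamma$ we have $\dn p\geq-C\zeta$. Therefore
$$\dn\underline w+\widetilde\beta\,\underline w\leq C\zeta\,\bar t^{-k-1}P_+\leq Ch^{-k-1/2}g,$$
because $\zeta P_+$ vanishes unless $t<h$ and $|x-x_1|<C\sqrt h$. By comparison, $w\geq c\,h^{k+1/2}\underline w$. At $t=\tau\geq h$ we have $\zeta=0$ and $\bar t\leq1$, and $P\geq1/2$ for $|x-x_1|\leq c\sqrt\tau$. At these points, $w(\tau)\geq c\,h^{k+1/2}\geq h^C$. \qed

\section{Proof of Proposition \ref{gauss}}\label{appB}

We use the Paley--Wiener theorem and two standard facts about an outer function $F$ in the Hardy space $H^2$ of the right half-plane \cite[Chapter II]{Gar}. First, $\log|F|$ is the Poisson integral of its boundary values. Second, if $\Phi\in H^2$ and $\Phi/F$ is square integrable on the imaginary axis, then $\Phi/F\in H^2$.

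Extend $\kappa_1$ by zero to negative times. We have $e^{-t}X(t)=\int_0^t\kappa_1(t-s)e^{-s}\,dW(s)$. An increment of this Gaussian process over a time $h$ has variance at most
$$\frac1{2\pi}\int_\R|e^{ih\eta}-1|^2S(\eta)\,d\eta\leq Ch^\delta.$$
Kolmogorov's criterion gives a continuous version.

\smallskip
\emph{Part 1.} After multiplying $\kappa$ by a constant, we may assume that $S\leq1$. Choose $p\in(0,1/2)$ with $(1-2p)(1+\delta)>1$, so that $S^{1-2p}$ is integrable. Let $\mathcal P$ be the Poisson kernel at distance $1/h$ from the imaginary axis. Each translate of $\mathcal P$ gives mass at least $1/2$ to $\{|\eta|\geq1/h\}$. Hence $\mathcal P*\log S\leq\frac12\log S(1/h)$. Split $\log S=2p\log S+(1-2p)\log S$ and apply Jensen's inequality to the second part. This gives
$$|\widehat\kappa_1(1/h+i\eta)|^2=\exp\big(\mathcal P*\log S\big)(\eta)\leq S(1/h)^p\,\big(\mathcal P*S^{1-2p}\big)(\eta).$$
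By Plancherel's theorem, for $h\leq1$,
$$\int_0^h\kappa^2\,dt\leq C\int_0^\infty e^{-2t/h}\kappa_1^2\,dt\leq C\,S(1/h)^p\int_\R S^{1-2p}\,d\eta.$$

\smallskip
\emph{Part 2.} Take a cutoff $\phi_0$ with $0\leq\phi_0\leq1$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Choose it of Gevrey order so close to $1$ that $|\widehat\phi_0(i\eta)|\leq C\exp(-|\eta|^{1-\delta/2})$. Let $\phi(t)=\phi_0(t/h)$ and $m=2/\delta$. For $|\eta|\geq h^{-m}$,
$$(h|\eta|)^{1-\delta/2}\geq|\eta|^{(1-\delta/2)^2}\geq|\eta|^{1-\delta}.$$
By (K), $|\widehat\phi(i\eta)|^2/S(\eta)\leq C\exp(-|\eta|^{1-\delta})$ in this range. For $|\eta|\leq h^{-m}$ we have $S(\eta)\geq S(h^{-m})$. Therefore
$$\int_\R\frac{|\widehat\phi(i\eta)|^2}{S(\eta)}\,d\eta\leq\frac C{S(h^{-m})}.$$
Since $\widehat\kappa_1$ is outer, $\widehat\phi/\widehat\kappa_1$ is the Laplace transform of a real function $g_1\in L^2(0,\infty)$ of norm at most $C\,S(h^{-m})^{-1/2}$. From $\kappa_1*g_1=\phi$ we get $\kappa*(e^tg_1)=e^t\phi$. Translate $e^tg_1$ by $s$, restrict it to $(0,T)$, and normalize it in $L^2(0,T)$. The resulting function $g_J$ satisfies
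$$(\kappa*g_J)(t)=c_J\,e^{t-s}\phi(t-s)\ \text{ on }[0,T],\qquad c_J\geq c\,S(h^{-m})^{1/2}.$$
This proves part 2 for $h\leq c$. \qed

\end{document}
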